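# On the failure of BIBO stability for well-posed systems with unbounded generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ generate an exponentially stable semigroup on a Hilbert space or, more generally, on a superreflexive Banach space, and let $1<p<\infty$. We prove that all $L^p$-well-posed single-input single-output systems with generator $A$ are BIBO stable if and only if $A$ is bounded. If $A$ is unbounded, then a generic such system, in the sense of Baire category for the well-posedness norms, has infinite $L^\infty$-gain on every time interval. Superreflexivity is the sharp assumption up to finite representability: if a space is not superreflexive, then the equivalence fails on a space finitely representable in it.

## 1. Introduction

A linear system is *bounded-input-bounded-output (BIBO) stable* if the supremum norm of its output is at most a fixed multiple of the supremum norm of its input. We study this property for systems formally given by
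$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad x(0)=0,$$
with scalar input and output, where $A$ generates an exponentially stable semigroup on a Banach space $X$. If $X$ is finite-dimensional, all these systems are BIBO stable.

In infinite dimensions $B$ and $C$ may be unbounded. Schwenninger, Wierzba and Zwart [16] proved that BIBO stability then holds exactly when the transfer function is the Laplace transform of a finite measure. They also gave a diagonal example which is exponentially stable but not BIBO stable [16, Thm. 5.1]. That example is not $L^2$-well-posed.

As they point out, the measure condition is much harder to verify than the conditions of the $L^2$-theory. One would therefore like to know for which generators well-posedness already implies BIBO stability. Some generators must be excluded, since by Salamon's theorem [14] every bounded analytic function on a right half-plane has a well-posed realisation built from a shift semigroup. This leaves the question open for other generators, including those in the Riesz-spectral, analytic and hyperbolic classes for which sufficient conditions are given in [16, Sec. 4] and [15]. The recent work of Arora and Wierzba [1] treats the opposite implication, from BIBO stability to exponential stability, as well as infinite-dimensional input and output spaces.

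We show that on a Hilbert space *no unbounded generator* has this property. The same holds on every superreflexive space, hence on all uniformly convex spaces, and for $L^p$-well-posedness with any $1<p<\infty$. In fact there is a dichotomy. If $A$ is bounded, all well-posed systems with generator $A$ are BIBO stable. If $A$ is unbounded, the BIBO stable ones form a meagre set, and each of them loses BIBO stability under perturbations that are arbitrarily small in the well-posedness norms.

The setting is described in Section 2. In Section 3 we state the results, reduce them to a perturbation statement, and compare them with Baillon's theorem on maximal regularity [2], the closest earlier result of this kind. The perturbation statement is proved in Section 4. Since $A$ may have empty spectrum, we work with approximate eigenvectors and distinguish two cases. If the resolvent decays along the imaginary axis, we combine many time scales by a weak compactness argument. If it does not, we combine many frequencies on one time scale, using Pisier's $K$-convexity theorem [13]. Section 5 shows that the assumptions on $X$ cannot be omitted.

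### 1.1. Notation

Banach spaces are complex, and $\langle x,x^*\rangle$ is the bilinear pairing of $X$ and $X^*$. The operator $A$ generates a strongly continuous semigroup $\mathbb T$ with $\|\mathbb T(t)\|\le Me^{-\delta t}$, $\delta>0$. The spaces $X_1$ and $X_{-1}$ are the usual domain and extrapolation spaces [18]. We write $R(s)=(s-A)^{-1}$, use the same symbols for the extensions of $\mathbb T(t)$ and $R(s)$ to $X_{-1}$, and put $\rho(\omega)=\|R(i\omega)\|_{\mathcal L(X)}$ for $\omega\in\mathbb R$.

Throughout, $1<p<\infty$ and $1/p+1/p'=1$. The notation $a\lesssim b$ means $a\le cb$ with a constant independent of the varying quantities.

For a function $\mathbf G$ on $i\mathbb R$, let $\|\mathbf G\|_{[r]}$ be the norm of $\omega\mapsto \mathbf G(i\omega)$ as a Fourier multiplier on $L^r(\mathbb R)$. Recall that $\|\mathbf G\|_{[2]}=\|\mathbf G\|_\infty$, that $\|\mathbf G\|_{[r]}=\|\mathbf G\|_{[r']}$ is nondecreasing in $r\geq2$, and that $\|\hat h\|_{[r]}\le\|h\|_{L^1}$, where $\hat h$ is the Laplace transform of $h$.

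A space $X$ is *superreflexive* if every Banach space finitely representable in $X$ is reflexive. Such spaces are reflexive and have nontrivial type. For type and cotype we refer to [9].

## 2. Well-posed system nodes and their gains

**Definition 2.1.** A (scalar) *system node* $\Sigma(A,B,C,\mathbf G)$ consists of $B\in X_{-1}$, $C\in\mathcal L(X_1,\mathbb C)$ and an analytic function $\mathbf G$, defined to the right of the growth bound of $\mathbb T$, such that
$$\mathbf G(\alpha)-\mathbf G(\beta)=(\beta-\alpha)\,CR(\alpha)R(\beta)B. \tag{2.1}$$

For $u\in C_c^\infty(0,\infty)$ and zero initial state, the output satisfies $\hat y=\mathbf G\hat u$ [16, Lem. 2.5]. Hence
$$y(t)=\frac1{2\pi}\int_{\mathbb R}e^{i\omega t}\,\mathbf G(i\omega)\hat u(i\omega)\,d\omega. \tag{2.2}$$
The *gain on* $[0,\tau]$ is
$$\gamma_\tau(\mathbf G)=\sup\{|y(t)|:\ 0\le t\le\tau,\ u\in C_c^\infty(0,\infty),\ \|u\|_\infty\le1\}\in[0,\infty].$$
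The node is *BIBO stable* if $\sup_\tau\gamma_\tau(\mathbf G)<\infty$. By [16, Thms. 3.4 and 3.5], this is equivalent to the corresponding estimate for all bounded inputs, and to $\mathbf G$ being the Laplace transform of a finite measure. By (2.2), $\gamma_\tau$ is subadditive in $\mathbf G$ and lower semicontinuous for uniform convergence on $i\mathbb R$.

Let $\Phi_tu=\int_0^t\mathbb T(\sigma)Bu(\sigma)\,d\sigma$. The admissibility norms are
$$\|B\|_{\rm ad}=\sup_{t>0}\|\Phi_t\|_{\mathcal L(L^p(0,t),X)},\qquad \|C\|_{\rm ad}=\sup_{x\in X_1,\ \|x\|\le1}\|C\mathbb T(\cdot)x\|_{L^p(0,\infty)}.$$
Testing with exponentials gives, for $\operatorname{Re}s>0$,
$$\|R(s)B\|\le\|B\|_{\rm ad}(\operatorname{Re}s)^{-1/p},\qquad \|CR(s)\|\le\|C\|_{\rm ad}(\operatorname{Re}s)^{-1/p'}. \tag{2.3}$$

**Definition 2.2.** Let $\mathcal W_p(A)$ be the set of nodes with generator $A$ for which $\|B\|_{\rm ad}$, $\|C\|_{\rm ad}$ and $\|\mathbf G\|_{[p]}$ are finite, with the metric
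$$\|B-B'\|_{\rm ad}+\|C-C'\|_{\rm ad}+\|\mathbf G-\mathbf G'\|_{[p]}.$$
Let $\mathcal W_p^0(A)$ be the subset on which $\|\mathbf G\|_{[r]}<\infty$ for all $1<r<\infty$ and $\mathbf G(i\omega)\to0$ as $|\omega|\to\infty$. On this subset we add $\sum_{k\ge2}2^{-k}\min\{1,\|\mathbf G-\mathbf G'\|_{[k]}\}$ to the metric.

As $\mathbb T$ is exponentially stable, $\mathcal W_p(A)$ is precisely the set of scalar $L^p$-well-posed systems with generator $A$ in the sense of [18].

For $b\in X$ and $c\in X^*$ put $h_{b,c}(t)=\langle\mathbb T(t)b,c\rangle$ and
$$\mathbf G_{b,c}(s)=\langle R(s)b,c\rangle,\qquad \mathbf G_{b,C}(s)=CR(s)b,\qquad \mathbf G_{B,c}(s)=\langle R(s)B,c\rangle .$$
Then
$$\gamma_\tau(\mathbf G_{b,c})=\|h_{b,c}\|_{L^1(0,\tau)},\quad \|b\|_{\rm ad}=\sup_{\|x^*\|\le1}\|h_{b,x^*}\|_{L^{p'}},\quad \|c\|_{\rm ad}=\sup_{\|x\|\le1}\|h_{x,c}\|_{L^p}. \tag{2.4}$$

**Lemma 2.3.** *The spaces $\mathcal W_p(A)$ and $\mathcal W^0_p(A)$ are complete. If $\Sigma(A,B,C,\mathbf G)$ belongs to one of them, then so does*
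$$\Sigma_{b,c}=\Sigma(A,\,B+b,\,C+c,\ \mathbf G+\mathbf G_{b,C}+\mathbf G_{B,c}+\mathbf G_{b,c})$$
*for all $b\in X$ and $c\in X^*$.*

*Proof.* Along a Cauchy sequence, $B_k$ converges in $X_{-1}$ and $C_k$ converges in $\mathcal L(X_1,\mathbb C)$, by (2.3). The associated input and output maps are Cauchy in operator norm, so the convergence also holds in the admissibility norms. The functions $\mathbf G_k$ converge in the multiplier norms, hence uniformly on $i\mathbb R$. By (2.1) they converge locally uniformly on their domain, and (2.1) passes to the limit.

For the second claim, note that $\mathbf G_{b,C}$ is the Laplace transform of the output with initial state $b$. The $L^p(k,k+1)$-norm of this output is at most $Me^{-\delta k}\|C\|_{\rm ad}\|b\|$. Likewise, $\mathbf G_{B,c}$ is the transform of the function representing $u\mapsto\langle\Phi_tu,c\rangle$, whose $L^{p'}(k,k+1)$-norm is at most $Me^{-\delta k}\|B\|_{\rm ad}\|c\|$. So all three added terms are transforms of integrable functions. ∎

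## 3. BIBO stability and boundedness of the generator

**Theorem 3.1.** *Let $A$ generate an exponentially stable semigroup on a superreflexive space $X$, and let $1<p<\infty$. The following are equivalent.*

1. *$A$ is bounded.*
2. *Every node in $\mathcal W_p(A)$ is BIBO stable.*
3. *The BIBO stable nodes form a non-meagre subset of $\mathcal W_p(A)$.*
4. *For all $b\in X$ and $c\in X^*$ we have $\|h_{b,c}\|_{L^1(0,\infty)}\lesssim\|b\|_{\rm ad}\|c\|_{\rm ad}+\|\mathbf G_{b,c}\|_{[p]}$.*

We deduce this from a more precise statement, which holds under either of the following hypotheses.

- **(H1)** $A$ is unbounded, $\rho(\omega)\to0$ as $|\omega|\to\infty$, and $\dim X^{**}/X\le1$.
- **(H2)** $\limsup_{|\omega|\to\infty}\rho(\omega)>0$, and $X$ has nontrivial type.

Every unbounded generator on a superreflexive space satisfies one of them.

**Theorem 3.2.** *Let $A$ generate an exponentially stable semigroup, let $1<p<\infty$, and assume* (H1) *or* (H2). *Then the nodes with*
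$$\gamma_\tau(\mathbf G)=\infty\quad\text{for every }\tau>0 \tag{3.1}$$
*form a dense $G_\delta$-subset of $\mathcal W_p(A)$. The same is true in $\mathcal W^0_p(A)$.*

The statement for $\mathcal W_p^0(A)$ shows that it does not help to require, in addition, a strictly proper transfer function and $L^r$-stability for every $1<r<\infty$. Both theorems rest on the following proposition, which is proved in Section 4.

**Proposition 3.3.** *Assume* (H1) *or* (H2). *Let $\|B\|_{\rm ad},\|C\|_{\rm ad}<\infty$, let $1<r<\infty$ and $\tau>0$, and put*
$$\mathcal E(b,c)=\big(\|b\|_{\rm ad}+\|\mathbf G_{b,C}\|_{[r]}\big)\big(\|c\|_{\rm ad}+\|\mathbf G_{B,c}\|_{[r]}\big)+\|\mathbf G_{b,c}\|_{[r]}.$$
*Then for every $\varepsilon>0$ there are $b\in X$ and $c\in X^*$ with $\mathcal E(b,c)<\varepsilon\,\|h_{b,c}\|_{L^1(0,\tau)}$.*

### 3.1. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.2.* The sets $\mathcal K_k=\{\gamma_{1/k}(\mathbf G)\le k\}$, $k\in\mathbb N$, are closed, and (3.1) describes the complement of their union. By Baire's theorem it suffices to show that $\mathcal K_k$ has no interior point.

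Suppose that $\Sigma(A,B,C,\mathbf G)$ is one. In $\mathcal W_p(A)$ take $r=p$, and in $\mathcal W_p^0(A)$ take $r$ sufficiently large. Let $0<\varepsilon<1$ and apply Proposition 3.3 with $\tau=1/k$ and with $\varepsilon^3$ in place of $\varepsilon$. Multiplying $b$ and $c$ by positive constants, we may assume that $\|h_{b,c}\|_{L^1(0,1/k)}=1/\varepsilon$ and that the two brackets in $\mathcal E(b,c)$ are equal. Then each of the five norms in $\mathcal E(b,c)$ is at most $\varepsilon$.

For small $\varepsilon$, the nodes $\Sigma_{0,0}$, $\Sigma_{b,0}$, $\Sigma_{0,c}$ and $\Sigma_{b,c}$ therefore all lie in $\mathcal K_k$. Since $\mathbf G_{b,c}$ is a signed sum of their four transfer functions, (2.4) gives $1/\varepsilon\le4k$. This is false for small $\varepsilon$. ∎

*Proof of Theorem 3.1.* If $A$ is bounded, then $X_1=X=X_{-1}$ and every transfer function is a constant plus some $\mathbf G_{b,c}$. This gives 2. It also gives 4, because (2.3) then implies $\|b\|\lesssim\|b\|_{\rm ad}$ and $\|c\|\lesssim\|c\|_{\rm ad}$. By Baire's theorem, 2 implies 3.

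If $A$ is unbounded, then 3 fails by Theorem 3.2, and 4 fails by Proposition 3.3 with $B=0$, $C=0$ and $r=p$. ∎

For the nodes obtained in $\mathcal W^0_p(A)$, the failure persists under output feedback by any proper rational or BIBO stable controller.

**Corollary 3.4.** *Let a node in $\mathcal W_p^0(A)$ satisfy (3.1). Let $\mathbf K$ be the Laplace transform of a measure $\kappa$ on $[0,\infty)$ such that $e^{-\sigma t}\kappa$ is finite for some $\sigma$. Then $\mathbf G/(1+\mathbf K\mathbf G)$ is not the Laplace transform of a finite measure.*

*Proof.* The function $\mathbf G$ is bounded on the right half-plane and its boundary values vanish at infinity, so $\mathbf G(s)\to0$ as $s\to+\infty$. Suppose that $\mathbf G/(1+\mathbf K\mathbf G)=\hat\mu$ with $\mu$ finite. Then $\mu(\{0\})=0$, and the total variation of $e^{-\sigma t}(\kappa*\mu)$ is less than $1$ for large $\sigma$. By a Neumann series, $\mathbf G=\hat\mu/(1-\mathbf K\hat\mu)$ is the transform of a locally finite measure. This contradicts (3.1). ∎

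### 3.2. Relation to Baillon's theorem

Baillon [2] proved that maximal regularity in the supremum norm forces the generator to be bounded, provided that $X$ does not contain $c_0$. A refinement is given in [10] and is used in [16, Prop. 6.5] to obtain a system with input space $X$ that is not BIBO stable.

In system-theoretic terms, Baillon's theorem concerns the single node with $B=I$ and $C=A$, whose inputs and outputs take values in $X$. In Theorem 3.1 inputs and outputs are scalar, and only well-posed nodes are tested. The relevant geometry is also different: Section 5 gives a counterexample on a space that contains no copy of $c_0$.

## 4. Proof of Proposition 3.3

We fix $B$, $C$, $p$, $r$ and $\tau$. Implicit constants may depend on these data and on the semigroup.

### 4.1. Filters

**Definition 4.1.** A *sequence of filters* with time scales $\ell_n>0$ and frequencies $\omega_n\in\mathbb R$ is a sequence
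$$D_n=\ell_n^{-1}R(\ell_n^{-1}+i\omega_n)E_n,$$
where the operators $E_n\in\mathcal L(X)$ commute with $\mathbb T$ and satisfy
$$\|E_n\|\lesssim1,\qquad \sup_{\omega\in\mathbb R}\|R(i\omega)E_n\|\lesssim\ell_n.$$
We also require that either $\ell_n\to0$, or $\ell_n=1$ and $|\omega_n|\to\infty$.

By (2.3) and the identity $(\ell_n^{-1}+i\omega_n-i\omega)R(i\omega)D_n=\ell_n^{-1}R(i\omega)E_n-D_n$, filters satisfy
$$\|D_n\|\lesssim1,\quad \|CD_n\|\lesssim\ell_n^{-1/p},\quad \|D_nB\|\lesssim\ell_n^{-1/p'},\quad \|R(i\omega)D_n\|\lesssim\frac{\ell_n}{1+\ell_n|\omega-\omega_n|}. \tag{4.1}$$

We use the Marcinkiewicz multiplier theorem [6]: a bounded function $g$ with variation at most $V$ on each dyadic interval $\pm[2^k,2^{k+1}]$ is an $L^r$-multiplier of norm $\lesssim\|g\|_\infty+V$.

**Lemma 4.2.** *Every sequence of filters has a subsequence with the following property. For finitely many $y_n\in X$ and $y_n^*\in X^*$, the functions $g_n(s)=\ell_n^{-1}\langle R(s)D_n^2y_n,y_n^*\rangle$ satisfy*
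$$\Big\|\sum_ng_n\Big\|_{[r]}\lesssim\max_n\|y_n\|\|y_n^*\|+\max_n\Big|\sum_{k\ge n}g_k(0)\Big|.$$
*If $\ell_n=1$, the last term can be omitted.*

*Proof.* Let $m_n(\omega)=\ell_n(1+\ell_n|\omega-\omega_n|)^{-2}$. Its integral over $\mathbb R$ is $2$, and its integral over any fixed bounded set tends to $0$. We can thus choose inductively a subsequence and numbers $\Omega_{n+1}\ge2\Omega_n>0$ such that the integral of $m_n$ outside $I_n=\{\Omega_n\le|\omega|<\Omega_{n+1}\}$ is at most $2^{-n}$.

Normalise so that $\max\|y_n\|\|y_n^*\|=1$. By (4.1), $|g_n'(i\omega)|\lesssim m_n(\omega)$ and $g_n(i\omega)\to0$ as $\omega\to\pm\infty$. A dyadic interval meets at most two of the sets $I_n$, so the variation of $\sum g_n$ on it is $\lesssim1$. Moreover,
$$g_k(i\omega)=\begin{cases}g_k(0)+O(2^{-k}),&|\omega|<\Omega_k,\\ O(1),&\omega\in I_k,\\ O(2^{-k}),&|\omega|\ge\Omega_{k+1}.\end{cases}$$
Summation gives the required bound for the supremum norm, and the Marcinkiewicz theorem applies.

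If $\ell_n=1$, then $|g_k(0)|\lesssim1/|\omega_k|$, and we may choose the subsequence with $|\omega_k|\ge2^k$. ∎

The conclusion is inherited by further subsequences.

### 4.2. The case of a decaying resolvent

**Lemma 4.3.** *If $A$ is unbounded and $\rho(\omega)\to0$ as $|\omega|\to\infty$, then there is a sequence of filters with $\ell_n\to0$ and $\|R(i\omega_n)D_n^6\|\ge\ell_n/2$.*

*Proof.* We take $E_n=I-\lambda_nR(\lambda_n)$ with $\lambda_n>0$, so that $\|E_n\|\le1+M$. Let $\eta\in(0,1)$ be a small constant depending only on $M$. It suffices to find $\ell_n\to0$, numbers $\lambda_n$ and $\omega_n$, and unit vectors $v_n\in X$ in the domain of $A$ such that
$$1+\min\{|\omega|,\lambda_n\}\,\rho(\omega)\lesssim\ell_n\lambda_n\quad\text{for all }\omega\in\mathbb R, \tag{4.2}$$
$$\ell_n\|(A-i\omega_n)v_n\|\le\eta,\qquad\|\lambda_nR(\lambda_n)v_n\|\le\eta. \tag{4.3}$$

Indeed, (4.2) gives $\|R(i\omega)E_n\|\lesssim\ell_n$. This is immediate for $|\omega|\ge\lambda_n$, and for $|\omega|\le\lambda_n$ it follows from $R(i\omega)E_n=(I-i\omega R(i\omega))R(\lambda_n)$. By (4.3) we have $\|D_nv_n-v_n\|\le2M\eta$. Since $\|D_n\|\le M(1+M)$, this yields $\|D_n^6v_n\|\ge1/2$ for small $\eta$. Applying $R(i\omega_n)D_n^6$ to $(i\omega_n-A)v_n$ then proves the lower bound.

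*Case 1: $\sup_\omega|\omega|\rho(\omega)<\infty$.* The semigroup is bounded analytic, so $tA\mathbb T(t)$ and $t^2A^2\mathbb T(t)$ are uniformly bounded. As $A$ is unbounded, Hille's theorem gives $\limsup_{t\to0}\|tA\mathbb T(t)\|\ge1/e$; see [11, Sec. 2.5].

Choose $t_n\to0$ and unit vectors $y_n$ with $\|t_nA\mathbb T(t_n)y_n\|\ge1/3$, and let $v_n$ be the normalisation of $t_nA\mathbb T(t_n)y_n$. For some constant $K$ we have $\|Av_n\|\le K/t_n$ and $\|A^{-1}v_n\|\le Kt_n$. Since $\|AR(\lambda)\|\le1+M$ for $\lambda>0$, both (4.2) and (4.3) hold with
$$\omega_n=0,\qquad\ell_n=\frac{\eta t_n}{K},\qquad\lambda_n=\frac{\eta}{(1+M)Kt_n}.$$

*Case 2: $\sup_\omega|\omega|\rho(\omega)=\infty$.* Let $\omega_n$ maximise $\min\{|\omega|,n\}\rho(\omega)$, and call the maximum $\mu_n$. Then $\mu_n\to\infty$. Since $\rho$ is bounded, $|\omega_n|\to\infty$, and so $\rho(\omega_n)\to0$. Choose unit vectors $v_n$ with $\|(A-i\omega_n)v_n\|\le2/\rho(\omega_n)$, and put
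$$\ell_n=\tfrac\eta2\,\rho(\omega_n),\qquad\lambda_n=\tfrac\eta2\min\{|\omega_n|,n\}.$$
The left side of (4.2) is at most $1+\mu_n$, while $\ell_n\lambda_n=\eta^2\mu_n/4$. The first inequality of (4.3) is clear. Finally, $(\lambda_n-i\omega_n)R(\lambda_n)v_n=v_n+R(\lambda_n)(A-i\omega_n)v_n$ gives, for large $n$,
$$\|\lambda_nR(\lambda_n)v_n\|\le\frac{\lambda_n+2M/\rho(\omega_n)}{|\omega_n|}\le\frac\eta2+\frac{2M}{\mu_n}\le\eta.\qquad∎$$

*Proof of Proposition 3.3 under* (H1).

**Step 1: building blocks.** Take filters as in Lemmas 4.3 and 4.2. The Laplace transform of $t^2\mathbb T(t)D_n^3$ is $2(R(s)D_n)^3$. By (4.1), its norm has integral $\lesssim\ell_n^2$ over $i\mathbb R$. Fourier inversion therefore gives
$$\|\mathbb T(t)D_n^3\|\lesssim(1+t/\ell_n)^{-2}. \tag{4.4}$$
Choose unit vectors $x_n$, $x_n^*$ with $|\langle R(i\omega_n)D_n^6x_n,x_n^*\rangle|\ge\ell_n/4$, and set
$$b_n=\ell_n^{-1/p'}D_n^3x_n,\qquad c_n=\ell_n^{-1/p}(D_n^*)^3x_n^*.$$
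Then $\|h_{b_n,c_n}\|_{L^1}\ge|\mathbf G_{b_n,c_n}(i\omega_n)|\ge1/4$.

The functions $\mathbf G_{b_n,c_n}$, $\mathbf G_{b_n,C}$ and $\mathbf G_{B,c_n}$ have the form considered in Lemma 4.2, with $(y_n,y_n^*)$ equal to
$$(D_n^4x_n,\ x_n^*),\qquad(x_n,\ \ell_n^{1/p}CD_n),\qquad(\ell_n^{1/p'}D_nB,\ x_n^*),$$
respectively. These vectors are bounded by (4.1), and so are the values of the three functions at $0$. After passing to a subsequence, these values converge with summable errors. Each of the three sequences $(g_n)$ then satisfies, for finitely supported $(\alpha_n)$,
$$\Big\|\sum\alpha_ng_n\Big\|_{[r]}\lesssim\max_n|\alpha_n|+\max_n\Big|\sum_{k\ge n}\alpha_k\Big|. \tag{4.5}$$

**Step 2: separation of the time scales.** Let $\bar p=\max\{p,p'\}$, and pass to a subsequence with $(\ell_n/\ell_{n-1})^{1/(2\bar p)}\le4^{-n}$. By (4.4), for $n\ne k$,
$$\|h_{b_n,c_k}\|_{L^1}\lesssim\ell_n^{-1/p'}\ell_k^{-1/p}\min\{\ell_n,\ell_k\}\le4^{-\max\{n,k\}}. \tag{4.6}$$

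Let $\sigma\in\{1,p,p'\}$ and suppose that $|f_n(t)|\lesssim\ell_n^{-1/\sigma}(1+t/\ell_n)^{-2}$. The intervals $[\sqrt{\ell_n\ell_{n+1}},\sqrt{\ell_n\ell_{n-1}})$ are disjoint, and outside the $n$-th of them $f_n$ has $L^\sigma$-norm $\lesssim4^{-n}$. Hence, if $|\alpha_n|\le1$ and $\alpha_n=0$ for $n<n_0$, then
$$\Big\|\sum\alpha_nf_n\Big\|_{L^\sigma}=\Big(\sum|\alpha_n|^\sigma\|f_n\|_{L^\sigma}^\sigma\Big)^{1/\sigma}+O(2^{-n_0}). \tag{4.7}$$

**Step 3: weak compactness.** Define
$$\varphi_n(x^*)=\int_0^\infty|\langle\mathbb T(t)b_n,x^*\rangle|^{p'}dt,\qquad\psi_n(x^{**})=\int_0^\infty|\langle\mathbb T(t)^*c_n,x^{**}\rangle|^pdt.$$
By (4.4), these functions are uniformly bounded on the unit balls of $X^*$ and $X^{**}$, respectively. They are weak* continuous there, because both orbits are norm continuous and decay exponentially. For the second orbit this uses $c_n\in D(A^*)$. We claim that at least one of the two sequences tends to zero pointwise.

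The functions $\varphi_n^{1/p'}$ and $\psi_n^{1/p}$ are uniformly bounded seminorms, so the sets on which they tend to zero are closed subspaces. Integrating (4.4) gives
$$\|\mathbb T(t)A^{-1}D_n^3\|\lesssim\ell_n(1+t/\ell_n)^{-1}.$$
Thus $\varphi_n\to0$ on $D(A^*)$. Similarly $\psi_n\to0$ on $D(A)$, and hence on $X$.

If $D(A^*)$ is dense in $X^*$, the claim follows. Otherwise some nonzero $z\in X^{**}$ annihilates $D(A^*)$. Since $D(A^*)$ separates the points of $X$, we have $z\notin X$, and (H1) gives $X^{**}=X+\mathbb Cz$. As $\mathbb T(t)^*c_n\in D(A^*)$, we have $\psi_n(z)=0$. So $\psi_n\to0$ on $X^{**}$, which proves the claim. (A similar alternative for spaces with $\dim X^{**}/X=1$ is used in ergodic theory in [5].)

A bounded pointwise null sequence in a $C(K)$-space is weakly null. We apply Mazur's theorem to the means of our sequence over the quadruples $\{4k,\dots,4k+3\}$. For any $\eta>0$ and $n_0$ we obtain finitely many weights $a_n\ge0$, $n\ge n_0$, which are constant on each quadruple and satisfy
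$$\sum a_n=1,\qquad\min\Big\{\sup_{\|x^*\|\le1}\sum a_n\varphi_n(x^*),\ \sup_{\|x^{**}\|\le1}\sum a_n\psi_n(x^{**})\Big\}\le\eta.$$
By averaging many such families with disjoint supports, we can also arrange that $\max a_n\le\eta$.

**Step 4: conclusion.** On each quadruple let $\zeta_n$ take the values $1,1,-1,-1$, and let $\zeta_n'$ take the values $1,-1,1,-1$. Put
$$b=\sum\zeta_na_n^{1/p'}b_n,\qquad c=\sum\zeta_n'a_n^{1/p}c_n.$$
By (2.4), (4.7) and Step 3,
$$\|b\|_{\rm ad}+\|c\|_{\rm ad}\lesssim1,\qquad\min\{\|b\|_{\rm ad},\|c\|_{\rm ad}\}\lesssim\eta^{1/\bar p}+2^{-n_0}.$$
Each of $\zeta_n$, $\zeta_n'$ and $\zeta_n\zeta_n'$ sums to zero over every quadruple. So (4.5) and (4.6) give
$$\|\mathbf G_{b,C}\|_{[r]}+\|\mathbf G_{B,c}\|_{[r]}+\|\mathbf G_{b,c}\|_{[r]}\lesssim\eta^{1/\bar p}+2^{-n_0}.$$
Thus $\mathcal E(b,c)\lesssim\eta^{1/\bar p}+2^{-n_0}$.

On the other hand, $\int_\tau^\infty|h_{b_n,c_n}|\,dt\lesssim\ell_n$ by (4.4). Together with (4.6) and (4.7) for $\sigma=1$, this shows that $\|h_{b,c}\|_{L^1(0,\tau)}\ge1/4-O(2^{-n_0})$. It remains to take $\eta$ small and $n_0$ large. ∎

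### 4.3. The case of a non-decaying resolvent

Let $z_1,z_2,\dots$ be independent random variables, uniformly distributed on the unit circle. For a finite sequence of vectors put $\|(x_n)\|_{\rm Rad}=(\mathbb E\|\sum z_nx_n\|^2)^{1/2}$. We use Khintchine's inequality, which says that for $1\le\sigma<\infty$ and scalars $\alpha_n$, the quantity $(\mathbb E|\sum z_n\alpha_n|^\sigma)^{1/\sigma}$ is comparable to $(\sum|\alpha_n|^2)^{1/2}$.

We also use two facts about spaces of nontrivial type [9, Ch. 7].

- **Finite cotype.** There is $q\in[2,\infty)$ such that $(\sum\|x_n\|^q)^{1/q}\lesssim\|(x_n)\|_{\rm Rad}$, both in $X$ and in $X^*$.
- **$K$-convexity** (Pisier [13]). We have $\|(x_n)\|_{\rm Rad}\lesssim\sup\{|\sum\langle x_n,x_n^*\rangle|:\|(x_n^*)\|_{\rm Rad}\le1\}$, and the same holds with the roles of $X$ and $X^*$ interchanged.

For a finite sequence in $X$ let $w((x_n))=\sup_{\|x^*\|\le1}(\sum|\langle x_n,x^*\rangle|^2)^{1/2}$. For a sequence in $X^*$, the supremum is taken over the unit ball of $X$.

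*Proof of Proposition 3.3 under* (H2).

**Step 1: building blocks.** By (H2) there are frequencies with $|\omega_n|\to\infty$, unit vectors $v_n$ and a constant $\kappa$ such that $\|(A-i\omega_n)v_n\|\le\kappa$. Fix an integer $m\ge4q^2$. Decreasing $\tau$ only strengthens the assertion, so we may assume that $5(m+1)M\kappa\tau\le1/2$. Put
$$D_nx=\frac1\tau\int_0^\tau e^{-i\omega_nt}\,\mathbb T(t)x\,dt.$$
The operators $(A-i\omega_n)D_n=\tau^{-1}(e^{-i\omega_n\tau}\mathbb T(\tau)-I)$ are uniformly bounded. Hence $(D_n)$ is a sequence of filters with $\ell_n=1$ and $E_n=(1+i\omega_n-A)D_n$. We pass to a subsequence as in Lemma 4.2. Subtracting $(A-i\omega_n)D_nD_k$ from $(A-i\omega_k)D_kD_n$ shows that
$$|\omega_n-\omega_k|\,\|D_nD_k\|\lesssim1. \tag{4.8}$$

The power $D_n^l$ is an average of $e^{-i\omega_nt}\mathbb T(t)$ over $[0,l\tau]$, with respect to a probability density that does not depend on $n$. Since $\|e^{-i\omega_nt}\mathbb T(t)v_n-v_n\|\le M\kappa t$, we obtain
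$$\tfrac12\le\|D_n^lv_n\|\le\tfrac32,\qquad l\le5(m+1). \tag{4.9}$$

**Step 2: averaging over the frequencies.** Given $N$, we select $N$ members of the sequence and relabel them $1,\dots,N$. From now on implicit constants do not depend on $N$. The symbol $o(1)$ refers to the limit in which $N$ is fixed, while $|\omega_1|$ and all the ratios $|\omega_{n+1}/\omega_n|$ tend to infinity. In this limit $|\sum k_n\omega_n|\to\infty$ for every nonzero $k\in\mathbb Z^N$.

Let $I$ be $[0,\tau]$ or $[0,\infty)$, and fix $\Lambda>0$. Then
$$\int_IF(t,e^{i\omega_1t},\dots,e^{i\omega_Nt})\,dt=\int_I\mathbb E\,F(t,z_1,\dots,z_N)\,dt+o(1), \tag{4.10}$$
uniformly over all $\Lambda$-Lipschitz functions $F$ with $|F(t,z)|\le\Lambda e^{-\delta t}$ for $t\in I$. Indeed, for $F=f(t)z_1^{k_1}\cdots z_N^{k_N}$ this is the Riemann–Lebesgue lemma. The general case follows by truncating $I$ and using the Stone–Weierstrass and Arzelà–Ascoli theorems.

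**Step 3: square function estimates.** Let $\|(x_n^*)\|_{\rm Rad}\le1$, which implies $\|x_n^*\|\le1$. By (4.10),
$$\Big|\sum\langle D_nx,x_n^*\rangle\Big|\le\frac{M\|x\|}{\tau}\int_0^\tau\Big\|\sum e^{-i\omega_nt}x_n^*\Big\|\,dt\le M(1+o(1))\|x\|.$$
The same argument applies with $X$ and $X^*$ interchanged. For sufficiently separated frequencies, $K$-convexity therefore gives $\|(D_nx)\|_{\rm Rad}\lesssim\|x\|$ and $\|(D_n^*x^*)\|_{\rm Rad}\lesssim\|x^*\|$. By finite cotype,
$$\sum\|D_nx\|^q\lesssim\|x\|^q,\qquad\sum\|D_n^*x^*\|^q\lesssim\|x^*\|^q. \tag{4.11}$$

For unimodular $\alpha_n$ we have
$$\sum\alpha_n\langle D_n^2x,x^*\rangle=\mathbb E\Big\langle\sum z_n\alpha_nD_nx,\ \sum\bar z_nD_n^*x^*\Big\rangle.$$
Hence $\sum|\langle D_n^2x,x^*\rangle|\lesssim\|x\|\|x^*\|$. Applying this to $\mathbb T(t)x$ and averaging over $t$ with the density belonging to $D_n^2$, we get
$$\sum|\langle D_n^4x,x^*\rangle|\lesssim\|x\|\|x^*\|. \tag{4.12}$$

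**Step 4: the test vectors.** Put $K_j=w((D_n^{5j}v_n)_{n\le N})$ for $1\le j\le m+1$. By (4.9), $\frac12\le K_j\le\frac32\sqrt N$. So there is $j\le m$ with
$$K_j\le3N^{1/(2m)}K_{j+1}. \tag{4.13}$$
For functionals $y_n^*$ with $\|y_n^*\|\le1$, to be chosen in Step 5, let
$$b_n=D_n^{5j}v_n,\qquad c_n=(D_n^*)^4y_n^*,\qquad b=\sum b_n,\qquad c=\sum c_n.$$
All error terms in this step are uniform in $j$ and in the $y_n^*$.

For $\|x^*\|\le1$, the functions $e^{-i\omega_nt}h_{b_n,x^*}(t)$ and their derivatives are $O(e^{-\delta t})$. By (4.10) and Khintchine's inequality,
$$\|h_{b,x^*}\|_{L^{p'}}^{p'}\lesssim\int_0^\infty\Big(\sum|\langle b_n,\mathbb T(t)^*x^*\rangle|^2\Big)^{p'/2}dt+o(1).$$
Thus $\|b\|_{\rm ad}\lesssim K_j+o(1)$. In the same way, $\|c\|_{\rm ad}\lesssim w((c_n))+o(1)$.

By (4.8), $h_{b,c}=\sum h_{b_n,c_n}+o(1)$ in $L^1(0,\infty)$. Write $f_n(t)=e^{-i\omega_nt}h_{b_n,c_n}(t)$. The mean of $f_n$ over $[0,\tau]$ is $\langle D_n^{5j+5}v_n,y_n^*\rangle$. Using (4.10) and the inequalities of Khintchine and Minkowski, we find
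$$\|h_{b,c}\|_{L^1(0,\tau)}+o(1)\gtrsim\int_0^\tau\Big(\sum|f_n(t)|^2\Big)^{1/2}dt\ge\tau S,\qquad S=\Big(\sum|\langle D_n^{5j+5}v_n,y_n^*\rangle|^2\Big)^{1/2}.$$

Finally, $\mathbf G_{b_n,C}$, $\mathbf G_{B,c_n}$ and $\mathbf G_{b_n,c_n}$ have the form considered in Lemma 4.2, with the pairs
$$(D_n^{5j-3}v_n,\ CD_n),\qquad(D_nB,\ D_n^*y_n^*),\qquad(D_n^2b_n,\ y_n^*),$$
respectively. Consequently,
$$\|\mathbf G_{b,C}\|_{[r]}\lesssim1,\qquad\|\mathbf G_{B,c}\|_{[r]}\lesssim\max_n\|D_n^*y_n^*\|,\qquad\|\mathbf G_{b,c}\|_{[r]}\lesssim1+o(1).$$

We now fix the frequencies so that Step 3 applies and all errors are at most $1/N$. Then
$$\mathcal E(b,c)\lesssim K_j\Big(w((c_n))+\max_n\|D_n^*y_n^*\|+\frac1N\Big)+1,\qquad S\lesssim\|h_{b,c}\|_{L^1(0,\tau)}+\frac1N. \tag{4.14}$$
It suffices to choose the $y_n^*$ so that $S\to\infty$ and $\mathcal E(b,c)/S\to0$ as $N\to\infty$.

**Step 5: choice of the functionals.** Suppose first that $K_j\le N^{1/(2q)}$. Let $y_n^*$ be a norming functional of $D_n^{5j+5}v_n$. Then $S\ge\sqrt N/2$. By (4.11) and Hölder's inequality, $w((c_n))\lesssim N^{1/2-1/q}$. Hence (4.14) gives $\mathcal E(b,c)/S\lesssim N^{-1/(2q)}$.

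Now suppose that $K_j>N^{1/(2q)}$. By (4.13) and $m\ge4q^2$,
$$K_{j+1}\ge\tfrac13N^{1/(2q)-1/(8q^2)}. \tag{4.15}$$
Choose a single functional $x^*$ of norm one that attains the supremum defining $K_{j+1}$. Let $\theta=N^{-1/(2q^2)}$, and put $y_n^*=x^*$ if $\|D_n^*x^*\|\le\theta$ and $y_n^*=0$ otherwise.

By (4.11), the number of discarded indices is $\lesssim\theta^{-q}=N^{1/(2q)}$. So (4.9) gives $S\ge K_{j+1}-O(N^{1/(4q)})$. In view of (4.15), $S\ge K_{j+1}/2$ for large $N$. Moreover $\|c_n\|\lesssim\theta$, and (4.12) yields
$$w((c_n))^2\le\max_n\|c_n\|\cdot\sup_{\|x\|\le1}\sum|\langle D_n^4x,x^*\rangle|\lesssim\theta.$$
By (4.13) and (4.14),
$$\frac{\mathcal E(b,c)}S\lesssim N^{1/(2m)}\theta^{1/2}+\frac1{K_{j+1}}\le N^{-1/(8q^2)}+\frac1{K_{j+1}}.$$
This tends to zero by (4.15), which completes the proof of Proposition 3.3. ∎

## 5. Unbounded generators for which admissibility implies BIBO stability

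The range $1<p<\infty$ in Theorem 3.1 cannot be enlarged. For exponentially stable systems, $L^\infty$-well-posedness includes BIBO stability, and $L^1$-well-posedness implies it because $L^1$-multipliers are transforms of finite measures. We now turn to the assumptions on $X$.

### 5.1. Analytic semigroups

A bounded Schauder basis $(s_n)$ is of *type $P^*$* if there is a bounded functional $f$ with $f(s_n)=1$ for all $n$. The spaces $c_0$ and $\ell^1$ and the James space $J$ have such bases. By results of Singer and Pełczyński [17, 12], every non-reflexive space has a closed subspace with such a basis.

We also need the theorem of Gurariy and Matsaev [7] in the following form: for $1\le\sigma<\infty$ and finite sums,
$$\sum_{k\geq1}2^{-k}|\alpha_k|^\sigma\lesssim\int_0^\infty\Big|\sum_{k\geq1}\alpha_ke^{-2^kt}\Big|^\sigma dt. \tag{5.1}$$

**Proposition 5.1.** *Let $X=Y\oplus Y'$, where $Y$ and $Y'$ have bases of type $P^*$. Then there is an unbounded generator $A$ of an exponentially stable analytic semigroup on $X$ with the following property. For every $1<p<\infty$, each node $\Sigma(A,B,C,\mathbf G)$ with $\|B\|_{\rm ad},\|C\|_{\rm ad}<\infty$ is BIBO stable.*

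*Proof.* Let $(s_n)$ and $(s_n')$ be the two bases, with functionals $f$ and $f'$. Put $d_1=s_1'$ and $d_n=s_n'-s_{n-1}'$ for $n\ge2$. If $P_n'$ are the basis projections of $(s_n')$, then the functionals $d_n^*=f'\circ(I-P_{n-1}')$ are uniformly bounded and biorthogonal to $(d_n)$. For $y\in Y'$,
$$\sum_{n\le N}d_n^*(y)d_n=P_{N-1}'y+d_N^*(y)s_N'\longrightarrow y.$$
So $(d_n)$ is a bounded basis of $Y'$. It follows that
$$e_{2n-1}=s_n+d_n,\qquad e_{2n}=s_n-d_n$$
defines a basis of $X$. Denote its projections by $P_N$, and extend $f$ by zero on $Y'$. Then
$$f(e_k)=1\ \text{ for all }k,\qquad\sum_{k\le2N}(-1)^{k+1}e_k=2s_N'. \tag{5.2}$$

Following Baillon and Clément [3], we define $A$ as a multiplier on this basis, by $Ae_k=-2^ke_k$. It generates an exponentially stable analytic semigroup; see [8, Sec. 9.1]. The sequence $(e_k)$ is also a basis of $X_1$ and of $X_{-1}$. Write $B=\sum b_ke_k$ and $c_k=Ce_k$.

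Apply the admissibility of $C$ to the bounded sequence of vectors in (5.2). By (5.1), we get $\sum2^{-k}|c_k|^p<\infty$. Next, apply the uniformly bounded functionals $f\circ P_N$ to $\Phi_tu$. This shows that the functions $\sum_{k\le N}b_ke^{-2^kt}$ are bounded in $L^{p'}(0,\infty)$, and therefore $\sum2^{-k}|b_k|^{p'}<\infty$. By Hölder's inequality,
$$\sum_k2^{-k}|b_kc_k|<\infty,$$
which is the summability condition of [16, Prop. 4.1]. Thus $h(t)=\sum b_kc_ke^{-2^kt}$ is integrable, and by (2.1) the function $\mathbf G-\hat h$ is constant. ∎

Proposition 5.1 applies to $c_0$, to $\ell^1$ and to $J\oplus J$. The last space has codimension two in its bidual, so the bound $\dim X^{**}/X\le1$ in (H1) is optimal. We also obtain a characterisation of superreflexivity.

**Theorem 5.2.** *Let $1<p<\infty$. A Banach space $X$ is superreflexive if and only if, on every Banach space finitely representable in $X$, each unbounded generator $A$ of an exponentially stable semigroup admits a node in $\mathcal W_p(A)$ that is not BIBO stable.*

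*Proof.* Superreflexivity passes to finitely representable spaces, so one implication is Theorem 3.1.

If $X$ is not superreflexive, some space $Z$ finitely representable in $X$ has a basis $(s_n)$ of type $P^*$. In an ultrapower of $Z$ along a free ultrafilter on $\mathbb N$, consider the constant sequences $s_n$ and the classes $s_n'$ of $(s_{n+k})_{k\in\mathbb N}$. Both $(s_n)$ and $(s_n')$ are bases of type $P^*$ of their closed spans $Y$ and $Y'$. If $K$ is the basis constant of $(s_n)$, then for finite sums
$$\Big\|\sum\alpha_ns_n\Big\|\le K\Big\|\sum\alpha_ns_n+\sum\alpha_n's_{n+k}\Big\|\quad\text{for all large }k.$$
Hence $Y\oplus Y'$ is a closed direct sum in the ultrapower. It is finitely representable in $X$, and Proposition 5.1 applies to it. ∎

### 5.2. Groups

On some classical spaces of trivial type, every exponentially stable group has the property that Theorem 3.1 excludes.

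**Proposition 5.3.** *Let $X$ be an $L^1$-space or a $C(K)$-space, and let the exponentially stable semigroup $\mathbb T$ extend to a group. Then every node with $L^2$-admissible $B$ and $C$ is BIBO stable.*

*Proof.* Let $0<\varepsilon<\delta$, and consider the group $e^{\varepsilon t}\mathbb T(t)$, which is still exponentially stable. Let $\Phi:L^2(0,\infty)\to X$ be its input map for the admissible vector $\mathbb T(-1)B$, and let $\Psi:X\to L^2(0,\infty)$ be its output map for $C$.

By Grothendieck's theorem, every operator from $X$ to a Hilbert space is $2$-summing [4, Ch. 3]. So the Hankel operator $\Psi\Phi$ is Hilbert–Schmidt. It therefore has a kernel $k(t+\sigma)$ with $\int_0^\infty t|k(t)|^2dt<\infty$.

The Hankel operator of $(A,B,C)$ then has the kernel $h(t+\sigma)$, where $h(t)=e^{-\varepsilon(t+1)}k(t+1)$ is integrable. Testing it against $e^{-\alpha t}$ and $e^{-\beta t}$ gives
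$$(\beta-\alpha)CR(\alpha)R(\beta)B=\hat h(\alpha)-\hat h(\beta).$$
By (2.1), $\mathbf G-\hat h$ is constant. ∎

The generator $\operatorname{diag}(in-1)$ on $\ell^1$ thus shows that the type assumption in (H2) cannot be omitted.

## 6. Final remarks

On a superreflexive space, a sufficient condition for BIBO stability of systems with an unbounded generator must use more about $B$ and $C$ than well-posedness. The conditions in [16, Sec. 4] and [15] do so, through summability, fractional domains, or the form of the boundary conditions. Theorem 3.2 concerns generic admissible operators, and it does not decide whether a particular boundary control system is BIBO stable.

One case is left open among reflexive spaces. If $X$ is reflexive but has trivial type, and the resolvent does not decay along the imaginary axis, then neither (H1) nor (H2) applies. We do not know whether Theorem 3.1 remains true in that case.

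## References

[1] S. Arora and A. A. Wierzba, *BIBO stability in infinite dimensions: extensions and limitations of finite-dimensional theory*, arXiv:2610.27138, 2026.

[2] J.-B. Baillon, *Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach*, C. R. Acad. Sci. Paris Sér. A-B, 290 (1980).

[3] J.-B. Baillon and Ph. Clément, *Examples of unbounded imaginary powers of operators*, J. Funct. Anal., 100 (1991).

[4] J. Diestel, H. Jarchow and A. Tonge, *Absolutely Summing Operators*, Cambridge University Press, 1995.

[5] V. P. Fonf, M. Lin and P. Wojtaszczyk, *A non-reflexive Banach space with all contractions mean ergodic*, Israel J. Math., 179 (2010).

[6] L. Grafakos, *Classical Fourier Analysis*, 3rd ed., Springer, 2014.

[7] V. I. Gurariy and V. I. Matsaev, *Lacunary power sequences in the spaces $C$ and $L_p$*, Izv. Akad. Nauk SSSR Ser. Mat., 30 (1966).

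[8] M. Haase, *The Functional Calculus for Sectorial Operators*, Birkhäuser, 2006.

[9] T. Hytönen, J. van Neerven, M. Veraar and L. Weis, *Analysis in Banach Spaces, Vol. II*, Springer, 2017.

[10] B. Jacob, F. L. Schwenninger and J. Wintermayr, *A refinement of Baillon's theorem on maximal regularity*, Studia Math., 263 (2022).

[11] A. Pazy, *Semigroups of Linear Operators and Applications to Partial Differential Equations*, Springer, 1983.

[12] A. Pełczyński, *A note on the paper of I. Singer "Basic sequences and reflexivity of Banach spaces"*, Studia Math., 21 (1962).

[13] G. Pisier, *Holomorphic semi-groups and the geometry of Banach spaces*, Ann. of Math., 115 (1982).

[14] D. Salamon, *Realization theory in Hilbert space*, Math. Systems Theory, 21 (1989).

[15] F. L. Schwenninger and A. A. Wierzba, *BIBO stability of 1-D hyperbolic boundary control systems*, arXiv:2410.12697, 2024.

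[16] F. L. Schwenninger, A. A. Wierzba and H. Zwart, *On BIBO stability of infinite-dimensional linear state-space systems*, arXiv:2303.18148, 2023.

[17] I. Singer, *Basic sequences and reflexivity of Banach spaces*, Studia Math., 21 (1962).

[18] O. Staffans, *Well-Posed Linear Systems*, Cambridge University Press, 2005.
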